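# A short proof of the exponential separation in sensing continuous signals via squeezing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Squeezing lowers the noise of a bosonic sensor, and for time-varying signals this can save an exponential amount of sensing time. Mele, Meister, Zhao, Chen and Huang proved this for two tasks with pattern size $T$: squeezing $\omega(\sqrt{\log T})$ allows polynomial sensing time, while squeezing $o(\sqrt{\log T})$ forces time $\exp(T^{1-o(1)})$. Their lower bound covers adaptively timed operations and uses three nested learning trees. We give a short, elementary proof of the full theorem. One mean-square inequality shows that correlations decay from pulse to pulse, wherever the measurements fall. It serves both tasks and improves the constants in both lower bounds.

## I. Introduction

Quantum resources can reduce the time needed to learn about a physical system. Squeezed light is a long-standing example: it improves the precision of an interferometer [1]. When the unknown object is a correlation pattern in a random signal, the gain from squeezing can be exponential, as was shown in Ref. [2] for a prescribed way of interrogating the signal.

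Mele, Meister, Zhao, Chen and Huang [3] proved such a separation against learners who decide adaptively when to prepare, control and measure the sensor. One experiment may then last a fraction of a pulse or many blocks of pulses. Their proof sorts experiments by duration and analyses each time scale separately. It is the only earlier proof we know of, and it prompts a question:

*Can the separation be proved without distinguishing short experiments from long ones?*

In this work, we show that it can. We follow the protocol one pulse at a time, keeping the position of the sensor in phase space as a hidden variable. A long experiment contains only one sample of Gaussian noise, but a mean-square estimate lets us use that same sample again at every pulse.

## II. Main Results

We use the model of Ref. [3]. A single bosonic mode evolves under

$$\hat H(t)=f(t)\,\hat p,\qquad f(t)=\sum_{i\ge1}m_i\,\varphi(t-i+1).$$

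The known pulse shape $\varphi$ is continuous, positive on $(0,1)$, zero elsewhere, and has integral one.

A *Gaussian protocol with squeezing bounded by $z\ge1$* is a finite sequence of experiments within a fixed window $[0,T_{\rm sensing}]$. Each experiment prepares a Gaussian state of squeezing at most $z$, applies rotations and displacements while the signal acts, and ends with a destructive Gaussian measurement. All choices, including the times and the number of experiments, may depend on earlier outcomes. Classical processing is unrestricted.

### A. Learning hidden patterns

The coefficients $m_i$ come in independent blocks of length $T$, each generated from a string $x\in\{0,1\}^T$. A protocol solves a problem if it is correct with probability at least $2/3$ on every instance.

**Problem 1 (CV Learning Parity).** A string $s\in\{0,1\}^T$ is hidden. In each block, $x$ is uniform on $C_s=\{x:x\cdot s\equiv0 \bmod 2\}$, and the coefficients are $x_1,\dots,x_T$. Find $s$.

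**Problem 2 (CV Hypothesis Testing).** Two known distributions $P,Q$ on $\{0,1\}^T$ satisfy $\|P-Q\|_1\ge1/\mathrm{poly}(T)$. Their marginals agree on every set of at most $T-c$ coordinates, where $1\le c\le T$ and $c=O(T^{0.99})$. The strings $x$ are drawn either all from $P$ or all from $Q$. The coefficients are $(-1)^{x_i}b_i$, with independent $b_i$ uniform on $[\frac12,\frac32]$. Decide which distribution was used.

### B. The exponential separation

**Theorem 1 (Exponential separation; Theorem 1 of Ref. [3] with its footnote).** *For either problem and every $z\ge1$, the optimal sensing time $T^*$ of Gaussian protocols with squeezing bounded by $z$ satisfies*

$$\exp\!\big(\Omega(Te^{-O(z^2)})\big)\le T^*\le \mathrm{poly}(T)\exp\!\big(O(Te^{-\Omega(z^2)})\big).$$

*In particular:*

1. *if $z=\omega(\sqrt{\log T})$, then $T^*\le\mathrm{poly}(T)$;*
2. *if $z=o(\sqrt{\log T})$, then $T^*\ge\exp(T^{1-o(1)})$.*

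The complete proof, with explicit constants, is in Appendices C and D.

#### Proof outline

***Upper bound.*** Measuring after every pulse reads each bit with error probability $e^{-\Omega(z^2)}$. Inverting this noise gives an unbiased estimator of any bounded function of $x$, which solves both problems.

***Lower bound.*** A standard hybrid argument reduces both problems to showing that parities of one uniformly random block are hard to predict. Let $h_i$ be the best mean-square prediction of the parity accumulated over the first $i$ pulses, given the outcomes so far and the current phase-space point.

Suppose the next pulse moves that point by $mv$, where $m$ is its coefficient. For the prediction to survive, it must be nearly periodic under the shift $(b-a)v$ when the coefficients $a,b$ give the same parity. It must be nearly antiperiodic when they give opposite parities. In each problem these demands conflict:

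- In Problem 1, the two values of $s_i$ demand periodicity and antiperiodicity under the same shift $v$.
- In Problem 2, the random magnitudes demand periodicity under $\frac34v$ and antiperiodicity under $\frac32v$.

So $\mathbb E h_i^2$ loses a fraction $e^{-O(z^2)}$ per pulse. This holds on average over $s$ in Problem 1, and at every pulse entering the parity in Problem 2.

## III. Discussion

The timing of the protocol enters the key estimate only because different experiments share the unit area of a pulse. The estimate also explains why the parity must be unknown. The function $\cos(\pi y)$ is exactly antiperiodic under a unit shift, so a known parity can be tracked without loss. Ref. [3] indeed tests a known parity in linear time.

The proof never uses that phase space is two-dimensional. Consider $N$ modes coupled through $f(t)\sum_l\hat p_l$, prepared in a joint Gaussian state of squeezing at most $z$, controlled by passive Gaussian unitaries and displacements, and always measured together. The signal moves their phase-space point $\sqrt N$ times faster, so our lower bounds hold with $z$ replaced by $\sqrt N z$. We do not treat modes measured at different times, non-destructive measurements, or non-Gaussian measurements.

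# Appendices

Appendix A credits the ideas we use, and Appendix B collects standard facts. Appendices C and D prove the lower and upper bounds.

## Appendix A: Relation to previous work

The model, the problems and Theorem 1 are due to Ref. [3]. We keep several of its ideas, all proved again below:

- replacing an experiment by an isotropic Gaussian sample;
- comparing hypotheses block by block, using the Walsh expansion of $P-Q$;
- reading the signal pulse by pulse and inverting the readout noise.

Our overlap bound (2) plays the role of its unit-time estimate.

What changes is the core of the lower bound. Ref. [3, Appendix H] changes the clock, splits each experiment into up to five pieces, and runs inductions on three levels of trees. For each problem it then treats long experiments by Plancherel's identity and a tail truncation, treats short experiments by a different argument, and reconciles the two estimates. Lemmas 3 and 4 replace all of these steps.

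The tools are classical. The phase-space description of Gaussian operations is developed in Ref. [4]. Iterating a mean-square contraction along a Markov chain is the method of strong data-processing inequalities [5]. The Cauchy–Schwarz step in (2) is Le Cam's inequality [6]. The conflict between two short shifts and one long shift is a form of the odd-cycle bound on the smallest eigenvalue of a Markov chain [7].

Other continuous-time lower bounds [8, 9] concern the detection of oscillating signals and give polynomial separations.

## Appendix B: Preliminaries on continuous variable systems

We need three textbook facts [10], with the convention $[\hat x,\hat p]=i$.

- **(G1)** The Wigner function of a Gaussian state of squeezing $\zeta\ge1$ is a normal density on $\mathbb R^2$ with covariance $(\nu+\frac12)\,O\,\mathrm{diag}(\zeta^{-2},\zeta^2)\,O^\intercal$, where $\nu\ge0$ and $O$ is a rotation. For $\zeta\le z$, this covariance is at least $I/(2z^2)$.
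- **(G2)** Rotations and displacements move the Wigner function by the corresponding rigid motions. The signal translates it with velocity $f(t)e_1$, where $e_1=(1,0)$.
- **(G3)** Let $r$ be sampled from the Wigner function. The outcome of a Gaussian measurement is distributed as $r$ plus independent Gaussian noise determined by the measurement. For homodyne detection it is distributed as a linear function of $r$.

Throughout, $\gamma(y)=(z^2/\pi)e^{-z^2|y|^2}$ is the normal density with covariance $I/(2z^2)$. We write $\chi_s(x)=(-1)^{s\cdot x}$, and $|s|$ for the Hamming weight of a string $s$.

## Appendix C: Lower bound on the minimum sensing time

### 1. A classical access model

**Lemma 2 (Classical simulation).** *Every Gaussian protocol with squeezing bounded by $z$ can be simulated as follows. The learner holds a random seed. Experiment $k$ runs from time $t_{k-1}$ to time $t_k$, where $t_0=0$. The seed and the earlier outcomes determine $t_k$ and unit vectors $u_k(t)\in\mathbb R^2$. A hidden point moves according to*

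$$r_k(t)=g_k+\int_{t_{k-1}}^t f(t')\,u_k(t')\,dt',$$

*and the outcome is $r_k(t_k)$. The $g_k$ are independent samples from $\gamma$, independent of the seed and the signal.*

*Proof.* By (G1), a sample from the initial Wigner function can be written as $g_k+g'$, where $g'$ is an independent Gaussian vector that the learner draws from its seed. Let $O(t)$ be the total rotation applied since the preparation, and put $u_k(t)=O(t)^\intercal e_1$. By (G2), the sample is carried to $O(t_k)\big(r_k(t_k)+g'\big)$ plus a known displacement. By (G3), the learner can generate the true outcome from this point. Idle periods count as experiments whose outcomes are ignored. ∎

We may assume there are at most $K$ measurements. Indeed, stopping after $K$ of them changes the success probability by $o(1)$ as $K\to\infty$, and no bound below depends on $K$. After the last measurement we append an experiment that never ends.

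At an integer time $\tau$, the *running* experiment is the one with $t_{k-1}\le\tau<t_k$. The *configuration* at time $\tau$ consists of the seed, the outcomes obtained so far, and the current point $r_k(\tau)$. It does not record earlier positions of that point. The next configuration is a function of the present one, the coefficient $m_{\tau+1}$, and fresh independent noise. We call this the *Markov property*.

### 2. Analysis of one pulse

Set

$$\delta_1=\tfrac18e^{-3z^2/2},\qquad \delta_2=\tfrac1{40}e^{-4z^2}.$$

In the next lemma, index $0$ stands for the experiment already running when the pulse begins.

**Lemma 3 (Loss in one pulse).** *Let $g_0,\dots,g_K$ be independent samples from $\gamma$, and let $m$ be independent of them. Define $Y=(Y_0,\dots,Y_K)$ by $Y_k=g_k+mv_k$, where $v_k\in\mathbb R^2$ is a function of $Y_0,\dots,Y_{k-1}$ and always $\sum_k|v_k|\le1$. Let $h,F,F_0,F_1$ be bounded measurable real functions.*

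*(a) If $m$ is uniform on $\{0,1\}$, then*

$$\tfrac12\sum_{\sigma\in\{0,1\}}\mathbb E\big[\big((-1)^{\sigma m}h(g_0)-F_\sigma(Y)\big)^2\big]\ge\delta_1\,\mathbb E[h(g_0)^2].$$

*(b) If $m$ is uniform on $J=[-\frac32,-\frac12]\cup[\frac12,\frac32]$, then*

$$\mathbb E\big[\big(\mathrm{sgn}(m)\,h(g_0)-F(Y)\big)^2\big]\ge\delta_2\,\mathbb E[h(g_0)^2].$$

*Proof.* The vector $v=v_0$ is constant, with $|v|\le1$. For $d>0$ put

$$w_d(y)=\min\{\gamma(y),\gamma(y+dv)\},\qquad D_d^{\pm}=\int w_d(y)\big(h(y+dv)\mp h(y)\big)^2dy .$$

Thus $D_d^+$ measures the failure of $h$ to be periodic under the shift $dv$, and $D_d^-$ its failure to be antiperiodic. They cannot both be small:

$$D_d^++D_d^-=2\int\big(w_d(y)+w_d(y-dv)\big)h(y)^2\,dy\ \ge\ 2e^{-z^2d^2}\,\mathbb E[h(g_0)^2].\tag{1}$$

The inequality holds because one of $y\pm dv$ has squared norm at most $|y|^2+d^2$.

We next compare two values $a$ and $b=a+d$ of $m$. Given $m$, the density of $Y$ is $\gamma(Y_0-mv)\,q_m$, where

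$$q_m=\prod_{k\ge1}\gamma(Y_k-mv_k).$$

For fixed $Y_0$ and any real $m$, this is a probability density in $(Y_1,\dots,Y_K)$. The parallelogram law and $\sum_k|v_k|^2\le1$ give $q_aq_b\ge e^{-z^2d^2/2}\,q_{(a+b)/2}^2$. Integrating over $Y_1,\dots,Y_K$ and using Cauchy–Schwarz,

$$2\int\min\{q_a,q_b\}\ \ge\int\min\{q_a,q_b\}\int\max\{q_a,q_b\}\ \ge\Big(\int\sqrt{q_aq_b}\Big)^2\ge e^{-z^2d^2/2}.\tag{2}$$

For a sign $\epsilon$, let $R(a,\epsilon)$ be the expectation of $(\epsilon h(g_0)-F(Y))^2$ when $m=a$. Substitute $y=Y_0-bv$, so that $g_0=y+dv$ when $m=a$ and $g_0=y$ when $m=b$. In both cases the density of $Y$ is at least $w_d(y)\min\{q_a,q_b\}$. Since $(A-F)^2+(B-F)^2\ge\frac12(A-B)^2$ for all reals $A,B,F$, (2) gives

$$R(a,\epsilon)+R(a+d,\epsilon')\ \ge\ \tfrac14e^{-z^2d^2/2}\,D_d^{\epsilon\epsilon'}.\tag{3}$$

*(a)* Apply (3) with $a=0$ and $d=1$, once to $F_0$ with equal signs and once to $F_1$ with opposite signs. The left side of (a) is then at least $\frac1{16}e^{-z^2/2}(D_1^++D_1^-)$. Now use (1).

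*(b)* The left side is $L=\frac12\int_JR(a,\mathrm{sgn}\,a)\,da$. We pair points of $J$ in two ways:

- $a$ with $a+\frac34$, for $a\in[-\frac32,-\frac54]\cup[\frac12,\frac34]$, where the signs are equal;
- $a$ with $a+\frac32$, for $a\in[-1,-\frac12]$, where the signs are opposite.

Each pairing uses a point at most once, and $a$ ranges over a set of length $\frac12$. Integrating (3) therefore gives

$$\max\{D^+_{3/4},\,D^-_{3/2}\}\le16\,e^{9z^2/8}L.$$

Since $\gamma$ is log-concave, $w_{2d}(y)\le\gamma(y+dv)$. Hence $w_{2d}(y)$ is at most both $w_d(y)$ and $w_d(y+dv)$. Splitting $h(y+2dv)-h(y)$ into two increments now gives $D_{2d}^+\le4D_d^+$. By (1),

$$2e^{-9z^2/4}\,\mathbb E[h(g_0)^2]\le D^+_{3/2}+D^-_{3/2}\le4D^+_{3/4}+D^-_{3/2}\le80\,e^{9z^2/8}L.$$

As $\frac94+\frac98<4$, this proves (b). ∎

### 3. Analysis of one block

Fix a protocol and a block $j$. Generate the earlier blocks from a fixed distribution $P$, and let the string $x$ of block $j$ be uniform on $\{0,1\}^T$. Let $S_i$ be the configuration after $i$ pulses of block $j$. Define $\beta_j(s)\ge0$ by

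$$\beta_j(s)^2=\mathbb E\big[\,\mathbb E[\chi_s(x)\mid S_T]^2\,\big].$$

The law of $(x,S_T)$ does not depend on $s$.

**Lemma 4 (Parities are hard to predict).** *For the signal of Problem 1, $2^{-T}\sum_s\beta_j(s)^2\le e^{-\delta_1T}$. For the signal of Problem 2, $\beta_j(s)^2\le e^{-\delta_2|s|}$ for every $s$.*

*Proof.* Put $\epsilon_i=(-1)^{s_ix_i}$ and $h_i=\mathbb E[\epsilon_1\cdots\epsilon_i\mid S_i]$. Then $h_0=1$ and $\mathbb Eh_T^2=\beta_j(s)^2$.

The coefficients in block $j$ are independent. So, by the Markov property, $(x_i,S_i)$ is independent of $x_1,\dots,x_{i-1}$ given $S_{i-1}$. Hence $h_i=\mathbb E[\epsilon_ih_{i-1}\mid S_i]$. Conditional expectation is an orthogonal projection, so

$$\mathbb Eh_{i-1}^2-\mathbb Eh_i^2=\mathbb E\big[(\epsilon_ih_{i-1}-h_i)^2\big].\tag{4}$$

Let pulse $i$ of the block occupy $[\tau,\tau+1]$ and have coefficient $m$. Condition on the seed, all earlier coefficients, and all outcomes obtained by time $\tau$. These data determine which experiment is running, and they involve only the noise of completed experiments. Renumber the experiments so that the running one has index $0$. Then $g_0,\dots,g_K$ are still independent samples from $\gamma$, and $m$ is independent of them with its original law.

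The point at time $\tau$ is $\mu+g_0$, where the conditioning fixes $\mu$. Define

$$v_k=\int_{t_{k-1}}^{t_k}\varphi(t-\tau)\,u_k(t)\,dt,\qquad Y_k=g_k+mv_k,$$

with $v_k=0$ if there is no experiment $k$. For each experiment begun by time $\tau+1$, the vector $Y_k$ is its outcome or its current point at that time, apart from the shift $\mu$ when $k=0$. All later experiments have $v_k=0$. Therefore:

- $v_k$ is a function of $Y_0,\dots,Y_{k-1}$, and $\sum_k|v_k|\le\int\varphi=1$;
- $h_{i-1}$ is a function of $g_0$, and $h_i$ is a function of $Y$.

We can thus apply Lemma 3 to the right side of (4) and average over the conditioning.

In Problem 1, $\epsilon_i=(-1)^{s_im}$, and $h_{i-1}$ does not depend on $s_i$. By part (a), the average of $\mathbb Eh_i^2$ over $s_i$ is at most $(1-\delta_1)\,\mathbb Eh_{i-1}^2$.

In Problem 2, $\epsilon_i=\mathrm{sgn}(m)$ when $s_i=1$, and part (b) gives $\mathbb Eh_i^2\le(1-\delta_2)\,\mathbb Eh_{i-1}^2$. When $s_i=0$, (4) gives $\mathbb Eh_i^2\le\mathbb Eh_{i-1}^2$.

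Iterating over $i=1,\dots,T$ proves both claims. ∎

### 4. Lower bounds for the two problems

**Theorem 5 (Lower bounds).** *Consider a Gaussian protocol with squeezing bounded by $z$, and let $n=\lceil T_{\rm sensing}/T\rceil$. If it solves Problem 1, then*

$$n\ge\frac23\exp\Big(\frac{e^{-3z^2/2}}{16}\,T\Big).$$

*If it solves Problem 2, then, with $N_c=\sum_{r=0}^{c-1}\binom Tr$,*

$$n\ge\frac{2}{3\|P-Q\|_1N_c}\exp\Big(\frac{e^{-4z^2}}{80}\,(T-c+1)\Big).$$

The corresponding rates in Ref. [3, Theorems 39 and 49] are $e^{-3z^2}/90$ and $e^{-25z^2}/30$, which are smaller for every $z\ge1$.

*Proof.* Suppose the protocol distinguishes two distributions $P,Q$ of the strings $x$. Its final configurations under $P$ and $Q$ are then at total variation distance at least $\frac13$. Expand

$$2^T\big(P(x)-Q(x)\big)=\sum_s\Delta(s)\chi_s(x),\qquad\Delta(s)=\mathbb E_P\chi_s-\mathbb E_Q\chi_s .$$

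In hybrid $j$, the first $j$ blocks use $P$ and the rest use $Q$. Hybrids $j-1$ and $j$ differ only in block $j$. By the Markov property, the distance between their configurations cannot grow after that block.

At the end of block $j$, the two configurations have densities $\mathbb E[2^TQ(x)\mid S_T]$ and $\mathbb E[2^TP(x)\mid S_T]$ with respect to the law of $S_T$ for uniform $x$. Their distance is therefore

$$\tfrac12\,\mathbb E\Big|\sum_s\Delta(s)\,\mathbb E[\chi_s(x)\mid S_T]\Big|\le\tfrac12\sum_s|\Delta(s)|\,\beta_j(s).$$

Summing over the hybrids gives

$$\frac23\le\sum_{j=1}^n\sum_s|\Delta(s)|\,\beta_j(s).\tag{5}$$

For Problem 1, take $P$ uniform on $C_0=\{0,1\}^T$ and $Q$ uniform on $C_s$, with $s\ne0$. Then $\Delta$ equals $-1$ at $s$ and vanishes elsewhere, so $\frac23\le\sum_j\beta_j(s)$. This also holds for $s=0$, since $\beta_j(0)=1$. The functions $\beta_j$ do not depend on $Q$. Averaging over $s$, Cauchy–Schwarz and Lemma 4 give $\frac23\le ne^{-\delta_1T/2}$.

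For Problem 2, the matching marginals force $\Delta(s)=0$ when $|s|\le T-c$. Each of the remaining $N_c$ strings has $|\Delta(s)|\le\|P-Q\|_1$ and $\beta_j(s)\le e^{-\delta_2(T-c+1)/2}$. Substituting in (5) gives the claim. ∎

*Proof of the lower bound in Theorem 1.* In Problem 2, the first $T-c$ pulses have the same law under both hypotheses. The same is true in Problem 1 with $c=1$, for $s=0$ and $s=(1,\dots,1)$. So for large $T$ we have $T_{\rm sensing}\ge T/2$, and hence $T_{\rm sensing}\ge nT/2$.

For Problem 1, Theorem 5 now gives $\log T_{\rm sensing}=\Omega(Te^{-3z^2/2})$. For Problem 2, using $\|P-Q\|_1\le2$ and $N_c\le(T+1)^c$, it gives

$$\log T_{\rm sensing}\ge\tfrac1{160}Te^{-4z^2}-O(T^{0.99}\log T).$$

If $e^{-4z^2}\ge T^{-1/200}$, the right side is $\Omega(Te^{-4z^2})$. Otherwise $Te^{-800z^2}<1\le\log T_{\rm sensing}$. In every case $\log T_{\rm sensing}=\Omega(Te^{-O(z^2)})$, which is $T^{1-o(1)}$ when $z=o(\sqrt{\log T})$. ∎

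## Appendix D: Protocols to solve the two problems

We use Hoeffding's inequality [11] in the following form. The mean of $n$ independent variables in $[-M,M]$ deviates from its expectation by at least $\eta$, in a given direction, with probability at most $e^{-n\eta^2/(2M^2)}$.

**Theorem 6 (Upper bounds).** *Let $M=\exp(2Te^{-z^2/4})$. With squeezing bounded by $z$, Problem 1 can be solved using $n=\lceil8M^2\log(3\cdot2^T)\rceil$ blocks, and Problem 2 using $n=\lceil9M^2/\|P-Q\|_1^2\rceil$ blocks.*

*Proof.* Before each pulse, prepare the position-squeezed vacuum with squeezing $z$. After the pulse, measure $\hat x$. The outcome is $m_i$ plus centred normal noise of variance $1/(2z^2)$.

Threshold the outcome at $\frac12$ in Problem 1 and at $0$ in Problem 2. Each block yields a string $\tilde x$, obtained from $x$ by flipping the bits independently with a known probability $p$. Every coefficient is at least $\frac12$ from the threshold, so the Gaussian tail bound gives $p\le\frac12e^{-z^2/4}$.

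The inverse of $B=\begin{pmatrix}1-p&p\\p&1-p\end{pmatrix}$ has absolute row sums $(1-2p)^{-1}$. So for any $G:\{0,1\}^T\to[-1,1]$, the function $\tilde G=(B^{-1})^{\otimes T}G$ satisfies

$$\mathbb E[\tilde G(\tilde x)\mid x]=G(x),\qquad|\tilde G|\le(1-e^{-z^2/4})^{-T}\le M.$$

The last step uses $1-y\ge e^{-2y}$ on $[0,e^{-1/4}]$. We estimate $\mathbb EG(x)$ by averaging $\tilde G(\tilde x)$ over the $n$ blocks.

In Problem 1, estimate $\mathbb E\chi_r(x)$ for every $r\neq0$. This expectation is $1$ if $r=s$ and $0$ otherwise. Output an $r$ whose estimate exceeds $\frac12$, or output $0$ if there is none. By a union bound, the failure probability is at most $2^Te^{-n/(8M^2)}\le\frac13$.

In Problem 2, take $G=\mathrm{sgn}(P-Q)$, so that $\mathbb E_PG-\mathbb E_QG=\|P-Q\|_1$. Choose the hypothesis whose mean is nearer to the estimate. The failure probability is at most $e^{-9/8}<\frac13$. ∎

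The sensing time is $nT\le\mathrm{poly}(T)\exp(4Te^{-z^2/4})$. When $z=\omega(\sqrt{\log T})$, the exponential factor tends to $1$. This completes the proof of Theorem 1.
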